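\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Majority Decoding Achieves the Capacity of the $q$-ary Symmetric Channel on LDPC Codes with Redundant Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study how much noise the majority algorithm (bit flipping, in the binary case) can correct when the parity-check matrix of an LDPC code over $GF(q)$ may have linearly dependent rows. For every $q$ and every rate below the capacity of the $q$-ary symmetric channel, we prove that there exist codes with bounded node degrees and no repeated checks on which the unmodified algorithm has exponentially small error probability. At rate $R$ the same construction corrects any fraction $\rho<(1-R)/2$ of worst-case errors over a sufficiently large extension alphabet. In that case the code is only required to be linear over $GF(q)$, and the decoder works on the $GF(q)$ digits of the symbols. Both results hold for single and multiple threshold decoding and for any order of the symbols. The construction is probabilistic, the Tanner graphs are irregular, and their degrees are very large constants.
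\end{abstract}

\section{Introduction}

This paper is about the simplest decoder of LDPC codes \cite{G,T} over $\F_q$. The majority algorithm changes one symbol at a time for as long as this reduces the number of unsatisfied checks. For $q=2$ it is the bit-flipping algorithm, which corrects a linear number of errors on random and on expanding graphs \cite{ZP,SS,Bu}. Frolov and Zyablov proved the analogous result over $\F_q$ \cite{FZ}. In \cite{FZ2}, following the binary work of Kovalev \cite{K}, they increased the guaranteed radius by using a decreasing sequence of thresholds.

These guarantees are far from the limits of coding theory. For $q=64$ and rate $1/2$ the relative radius in \cite{FZ2} is $0.0052$. A recent analysis of single-bit descent on random binary matrices of large row weight $k$ gives a relative radius of about $(\ln k)/(4k)$ \cite{LPN}, which vanishes as $k$ grows. It is natural to ask whether the loss is inherent in the algorithm or is caused by the matrices to which it has been applied.

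More elaborate decoders do reach the limits. Capacity is achieved by concatenated codes \cite{F}, by expander codes with maximum-likelihood decoding of the constituent codes \cite{BZ} or with linear programming \cite{FS}, and by belief propagation \cite{KRU,Unc}. Over large alphabets, the subfield-linear codes of \cite{GI,RS} are decoded in linear time almost up to half the Singleton bound. The majority algorithm has no constituent decoder, stores no messages, and does not even remember the received word.

On the other hand, redundant checks are known to help majority decoding of short codes. Rudolph and Robbins \cite{RR} showed that a decoding function of a binary linear code can be realized as a weighted majority of parity checks. Bit flipping with all minimum-weight checks is close to maximum likelihood in simulations of some short codes \cite{BH,SHP}. These works do not give long codes with bounded node degrees.

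We show that, once redundant checks are allowed, the majority algorithm reaches both limits.
\begin{itemize}
\item It achieves the capacity of the $q$-ary symmetric channel on $\F_q$-linear LDPC codes, for every prime power $q$ (Theorem~\ref{th::cap}). In particular, bit flipping achieves the capacity of the binary symmetric channel.
\item It corrects any fraction $\rho<(1-R)/2$ of worst-case errors when the channel symbols are sufficiently long tuples of $\F_q$ digits (Theorem~\ref{th::sing}). No code of rate $R$ can exceed $(1-R)/2$.
\end{itemize}
All constituent codes are single parity-check codes, no check is repeated, and the node degrees do not depend on the length. We know of no earlier result of either kind for this decoder. We do not improve the radius of \cite{FZ2} in its own model, where the errors are arbitrary and the code is linear over the channel alphabet.

Both results follow from Theorem~\ref{th::main}, which makes the majority algorithm do the work of a concatenated decoder. The difficulty is that inner and outer checks vote at the same time. The outer checks must be strong enough to pull a block out of a wrong inner codeword, yet they must not mislead the inner decoding while the noise is high. We achieve this by adding many random inner checks to each outer check. The votes of the resulting checks nearly cancel wherever many blocks are still undecoded.

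\section{Preliminaries}

Let $\bH$ be an $M\times N$ matrix over $\F_q$. Its rows are called checks, and its null space is the code. The rate is $1-\operatorname{rank}(\bH)/N$, and $M$ may exceed $N$. A family of such codes is an LDPC family if the check degrees (row weights) and the variable degrees (column weights) are bounded independently of $N$. We write $|\bx|$ for the Hamming weight, $\bH\bx$ for the syndrome, and
\[
h_q(p)=p\log_q(q-1)-p\log_q p-(1-p)\log_q(1-p).
\]

Let us recall the decoder of \cite{FZ,FZ2}. If the current word is $\br$, then each check $\bh$ with $h_i\ne0$ sends to position $i$ the message $-(\bh\cdot\br)/h_i$. Adding this value to $r_i$ would satisfy the check. The messages are used as in Algorithm~\ref{alg}. The single threshold decoder is the case $t=1$.

\begin{algorithm}
\caption{Majority decoding}\label{alg}
\begin{algorithmic}
\State {\bf Input:} word $\br$, integers $0=\theta_1<\dots<\theta_t$ smaller than the largest variable degree
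\For{$\theta=\theta_t,\dots,\theta_1$}
 \Repeat
  \For{$i=1,\dots,N$}
   \State $v\gets$ a most frequent non-zero message to $i$
   \State $a\gets$ its multiplicity ($0$ if there is none)
   \State $z\gets$ the multiplicity of the zero message
   \State {\bf if} $a-z>\theta$ {\bf then} $r_i\gets r_i+v$
  \EndFor
 \Until{a whole pass leaves $\br$ unchanged}
\EndFor
\State {\bf Output:} $\br$
\end{algorithmic}
\end{algorithm}

A change of one symbol is called a \emph{replacement}. Each replacement made by the algorithm reduces the syndrome weight by $a-z\ge1$. Since the last threshold is zero, the algorithm stops only when no replacement reduces the syndrome weight. The syndrome depends only on the error vector, so we use the following notion.

\begin{definition}
A vector $\be$ is \emph{majority correctable} for $\bH$ if every sequence of replacements that starts at $\be$, reduces the syndrome weight at each step, and cannot be extended, ends at $\mathbf 0$.
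\end{definition}

Algorithm~\ref{alg} corrects such a vector for any thresholds, any order of the symbols and any resolution of ties.

\begin{remark}\label{rem::time}
In an LDPC family there are at most $M=O(N)$ replacements, and each affects the messages to $O(1)$ positions. If we keep a list of the positions that satisfy the criterion, decoding takes $O(N)$ operations. If the cyclic order of Algorithm~\ref{alg} is to be followed exactly, a search tree gives $O(N\log N)$.
\end{remark}

We will describe matrices by distributions on their rows. A \emph{random check} is a random vector $\bh$ whose distribution is invariant under multiplication by non-zero scalars. Its \emph{bias} is the function
\[
\psi(\by)=1-\frac{q}{q-1}\Pr[\bh\cdot\by\ne0]\in[-1,1].
\]
If $\chi$ is a non-trivial additive character of $\F_q$, then $\psi(\by)=\mathbb E\,\chi(\bh\cdot\by)$. This gives three rules:
\begin{itemize}
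\item for a subspace $U$, a uniform element of $U^\perp$ has bias $1$ on $U$ and $0$ elsewhere;
\item the bias of a mixture of random checks is the corresponding average of their biases;
\item the bias of a sum of independent random checks is the product of their biases.
\end{itemize}

\section{Decoding of a single block}\label{sec::block}

The input of the construction is a short code together with the errors it is meant to correct.

\begin{definition}
Let $\A\subseteq\F_q^n$ be a linear code. A non-empty set $\Gd\subseteq\F_q^n$ is \emph{admissible} for $\A$ if it is closed under multiplication by scalars and under setting a coordinate to zero, and
\begin{equation}\label{eq::sep}
|\bx-\bx'-\bc|\ge2\quad\text{for all }\bx,\bx'\in\Gd,\ \bc\in\A\setminus\{\mathbf 0\}.
\end{equation}
\end{definition}

In Sections~\ref{sec::block}--\ref{sec::long} we fix $q$ and $\omega\in(0,1-1/q)$. We assume that $\Gd$ is admissible for $\A$ and that its vectors have weight at most $\omega n$. The length $n$ is assumed to be sufficiently large. The required size of $n$ and the constants in $O(\cdot)$ depend only on $q$ and $\omega$.

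We first find checks of $\A$ that lead every vector of $\Gd$ to zero. This step is in the spirit of \cite{RR}. Let
\[
T=\sum_{\bg\in\Gd}(n+1-|\bg|)\le(n+1)q^n.
\]

\begin{lemma}\label{lem::short}
There is a random check with values in $\A^\perp$ whose bias $\varphi$ has the following properties:
\begin{enumerate}
\item $\varphi\ge1/T$ on $\Gd$;
\item setting a non-zero coordinate of $\bx\in\Gd$ to zero increases $\varphi$ by at least $1/T$;
\item $\varphi(\by)=0$ if $\by\notin\Gd$ is at distance one from $\Gd$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose $\bg\in\Gd$ with probability $(n+1-|\bg|)/T$, and then a uniform element of $(\A+\F_q\bg)^\perp$. The bias is $\varphi(\by)=\Pr[\by\in\A+\F_q\bg]$.

Let $\by$ be at distance at most one from $\Gd$. If $\by=\bc+\lambda\bg$ with $\bc\in\A$, then $\bc=\mathbf 0$ by (\ref{eq::sep}), because $\lambda\bg\in\Gd$. Hence $\varphi(\by)=\Pr[\by\in\F_q\bg]$. This probability is $0$ for $\by\notin\Gd$ and $1$ for $\by=\mathbf 0$. For non-zero $\by\in\Gd$ it equals
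\[
(q-1)(n+1-|\by|)/T.
\]
All claims follow, except the second one for $|\bx|=1$. In that case $1-\varphi(\bx)\ge\Pr[\bg=\mathbf 0]\ge1/T$.
\end{IEEEproof}

Vectors of length $n$ will be called \emph{segments}. A \emph{block} is a vector of length $\nu=n^3+n^2$, divided into segments as
\[
\by=(\bx_1,\dots,\bx_{n^2},\bz_1,\dots,\bz_n).
\]
Let $\Cc_0$ be the code of blocks with all $\bx_k\in\A$ and all $\bz_k=\mathbf 0$. The segments $\bz_k$ pass through the channel like all other symbols. Their only purpose is to make the checks distinct. A block is \emph{good} if all $\bx_k\in\Gd$ and all $|\bz_k|\le\omega n$. Otherwise it is \emph{bad}.

Define a random check $\bh_0\in\Cc_0^\perp$ as follows. Put the random check of Lemma~\ref{lem::short} on one uniformly chosen segment $\bx_k$. On each of the segments $\bz_1,\dots,\bz_n$ put an independent uniform vector of weight one. The bias of $\bh_0$ is
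\begin{equation}\label{eq::psi0}
\Psi_0(\by)=\Bigl(\frac1{n^2}\sum_{k=1}^{n^2}\varphi(\bx_k)\Bigr)\prod_{k=1}^n\Bigl(1-\frac{q|\bz_k|}{(q-1)n}\Bigr).
\end{equation}
The vector $\bh_0$ is non-zero, has weight at most $2n$, and takes each value with probability at most $n^{-n}$. Put
\[
\beta=1-\frac{q\omega}{q-1},\qquad \sigma=\frac{\beta^n}{n^2(n+1)q^n}=\exp(-O(n)).
\]

\begin{lemma}\label{lem::block}
Let $\by$ be a good block and let $\by'$ be obtained from it by one replacement.
\begin{enumerate}
\item If the replacement sets a non-zero symbol to zero, then $\by'$ is good, $\Psi_0(\by')\ge\Psi_0(\by)+\sigma$, and $\by\notin\Cc_0$.
\item If $\by'$ is bad, then $\Psi_0(\by')\le\Psi_0(\by)-\sigma$ and $\by'\notin\Cc_0$.
\end{enumerate}
In particular, the only good block in $\Cc_0$ is $\mathbf 0$.
\end{lemma}
\begin{IEEEproof}
For a good block the average in (\ref{eq::psi0}) is at least $1/T$, and each factor of the product is at least $\beta$. In the first case $\by'$ is good by the definition of admissibility.

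Suppose the replacement is in some $\bx_k$. By Lemma~\ref{lem::short}, the value $\varphi(\bx_k)$ rises by at least $1/T$ in the first case and falls by at least $1/T$ in the second. So $\Psi_0$ moves in the stated direction by at least $\beta^n/(n^2T)\ge\sigma$.

Suppose the replacement is in some $\bz_k$. Then $|\bz_k|$ falls by one in the first case and rises by one in the second. So $\Psi_0$ moves in the stated direction by at least $\beta^{n-1}/(nT)\ge\sigma$.

The claims about $\Cc_0$ follow, since $\Psi_0$ takes its maximal value $1$ at every word of $\Cc_0$.
\end{IEEEproof}

\section{Code construction}

A word of length $N=\nu B$ consists of $B$ blocks, which we index by $1,\dots,B$. The $i$-th symbols of all the blocks form the $i$-th \emph{layer}, $1\le i\le\nu$. We protect each layer by a generalized LDPC code \cite{T} with variable degree $5$ and constituent length
\[
\Delta=n^7.
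\]
The graph is taken from Gallager's ensemble \cite{G}. The next lemma rests on the standard fact that small subgraphs of a random graph are sparse.

\begin{lemma}\label{lem::graph}
Let $B\ge\Delta^9$ be a multiple of $\Delta$. There exist five partitions of $\{1,\dots,B\}$ into sets of size $\Delta$, called groups, with the following properties.
\begin{enumerate}
\item Any two groups have at most two common elements.
\item Every non-empty set $E$ with $|E|\le B/\Delta^8$ has an element $j$ such that at least three of the five groups containing $j$ contain no other element of $E$.
\item Every set $Z_0$ with $|Z_0|\le B/\Delta^9$ lies in a set $Z$ with $|Z|\le B/\Delta^8$ such that each group either lies in $Z$ or has at most two elements in $Z$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose the partitions independently and uniformly, with labelled groups. Consider the incidence graph between elements and groups. It has at most $2B$ vertices. We claim that with positive probability

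\smallskip
\noindent$(*)$ \emph{every set of $s$ vertices, $1\le s\le B/\Delta^7$, spans fewer than $6s/5$ edges.}
\smallskip

Let $k=\lceil6s/5\rceil$. There are at most $(2eB/s)^s$ sets of $s$ vertices. In each of them $k$ possible edges can be chosen in at most $(es^2/(4k))^k\le s^k$ ways. These edges are all present with probability at most $(\Delta/(B-k))^k\le(2\Delta/B)^k$. Since $2\Delta s/B\le1$, the probability of a violation of size $s$ is at most
\[
\Bigl(\frac{2eB}{s}\Bigr)^s\Bigl(\frac{2\Delta s}{B}\Bigr)^{6s/5}\le\bigl(2^{11/5}e\,\Delta^{-1/5}\bigr)^s\le3^{-s}.
\]
The sum over $s$ is less than one. We fix partitions that satisfy $(*)$.

1) Two groups with three common elements would give five vertices and six edges.

2) Suppose there is no such $j$. Let $\mathcal V$ be the set of groups with at least two elements in $E$, and let $k$ be the number of edges between $E$ and $\mathcal V$. Then $k\ge3|E|$ and $k\ge2|\mathcal V|$, so $|E|+|\mathcal V|\le5k/6$. Since $|E|+|\mathcal V|\le6|E|\le B/\Delta^7$, this contradicts $(*)$.

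3) We may assume that $b=|Z_0|\ge1$. Start with $Z=Z_0$. While some group has at least three elements in $Z$ and does not lie in $Z$, add all its elements to $Z$.

Suppose the process makes at least $b$ steps. For each of the first $b$ groups, mark three of its elements that were in $Z$ before its step. Let $X$ be the set of marked elements, so $|X|\le3b$. The marks give $3b$ edges between $X$ and these groups. Each element of $X\setminus Z_0$ has one more such edge, to the group that added it. Thus $b+|X|\le4b$ vertices span at least
\[
2b+|X|\ge\tfrac65(b+|X|)
\]
edges, contrary to $(*)$. So there are fewer than $b$ steps. Each adds at most $\Delta-3$ elements, and hence $|Z|\le\Delta b$.
\end{IEEEproof}

Let $\Cc_1$ be a linear code of length $\Delta$, distance at least $n^6+2$ and redundancy $m_1=O(n^6\log n)$. It exists by the Varshamov bound. The Singleton bound gives $m_1\ge n^6$.

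We now define the damped outer checks. Let $\bY$ be a tuple of $\Delta$ blocks. A random check $\bh_1$ on such tuples is the sum of the following independent terms:
\begin{itemize}
\item one uniform word of $\Cc_1^\perp$, placed on a uniformly chosen layer;
\item $n^3$ uniform words of $\Cc_0^\perp$, each placed on an independently and uniformly chosen block.
\end{itemize}
Let $\alpha(\bY)$ be the fraction of layers of $\bY$ that belong to $\Cc_1$. Let $u(\bY)$ be the number of blocks of $\bY$ outside $\Cc_0$. The bias of $\bh_1$ is
\begin{equation}\label{eq::psi1}
\Psi_1(\bY)=\alpha(\bY)\,\pi(\bY),\quad \pi(\bY)=\Bigl(1-\frac{u(\bY)}{\Delta}\Bigr)^{n^3}.
\end{equation}
Both factors lie in $[0,1]$. One replacement changes $\alpha$ by at most $1/\nu$ and $\pi$ by at most $n^3/\Delta=n^{-4}$. The weight of $\bh_1$ is at most $\Delta+n^3\nu\le2n^7$. Conditioning on everything except the word of $\Cc_1^\perp$ shows that $\bh_1$ takes each value with probability at most $q^{-n^6}$.

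For $\be\in\F_q^N$, let $\be_j$ be its $j$-th block. Let $\be_V$ be the tuple of its blocks with indices in a group $V$, in increasing order. Put $\Lambda=6\nu$ and
\begin{equation}\label{eq::psi}
\Psi(\be)=\sum_{j=1}^B\Psi_0(\be_j)+\Lambda\sum_V\Psi_1(\be_V),
\end{equation}
where $V$ runs over the groups of all five partitions. We next turn $\Psi$ into a syndrome weight.

\begin{lemma}\label{lem::matrix}
There is a matrix $\bH$ with $N$ columns such that:
\begin{enumerate}
\item its rows are non-zero and pairwise non-proportional, the check degrees are at most $2n^7$, and the variable degrees are at most $\exp(O(n))$;
\item the rate is at least $R(\A)-O(n^{-1}\log n)$, where $R(\A)$ is the rate of $\A$;
\item a replacement that increases $\Psi$ by at least $\sigma/2$ reduces the syndrome weight, and a replacement that decreases $\Psi$ by at least $\sigma/2$ increases the syndrome weight.
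\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let
\[
\delta=\frac{\sigma}{48\Lambda},\quad D=\bigl\lceil2\delta^{-2}\ln(8q^{\nu\Delta})\bigr\rceil,\quad \kappa=\frac{q}{(q-1)D}.
\]
Note that $D=\exp(O(n))$. Form a matrix $\bH_0$ from $D$ independent copies of $\bh_0$, and a matrix $\bH_1$ from $\Lambda D$ independent copies of $\bh_1$. Consider the inequalities
\begin{align}
\bigl|\kappa|\bH_0\by|-(1-\Psi_0(\by))\bigr|&\le\delta,\label{eq::s0}\\
\bigl|\kappa|\bH_1\bY|-\Lambda(1-\Psi_1(\bY))\bigr|&\le\Lambda\delta.\label{eq::s1}
\end{align}
By Hoeffding's inequality for variables in $[0,2]$, each of them fails at a given argument with probability at most $2\exp(-D\delta^2/2)$. Each has at most $q^{\nu\Delta}$ arguments. So both hold everywhere with probability at least $1/2$.

The probability that $\bH_0$ has two proportional rows is at most $qD^2n^{-n}$. For $\bH_1$ it is at most $(\Lambda D)^2q^{1-n^6}$. The probability that some row of $\bH_1$ is supported in at most two blocks is at most $\Lambda D\Delta^2q^{2\nu-n^6}$. These three bounds tend to zero as $n\to\infty$. We fix $\bH_0$ and $\bH_1$ that satisfy (\ref{eq::s0}) and (\ref{eq::s1}) everywhere and avoid the three events. The matrix $\bH$ consists of a copy of $\bH_0$ on each block and a copy of $\bH_1$ on each group.

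1) A row from a copy of $\bH_0$ meets exactly one block. A row from a copy of $\bH_1$ meets at least three, so by Lemma~\ref{lem::graph} its support determines the group. Hence rows from different copies are not proportional. The variable degrees are at most $D+5\Lambda D$, and the row weights were bounded above.

2) Consider the words of length $B$ whose restriction to every group is in $\Cc_1$. They form a code of rate at least $1-5m_1/\Delta$. The product of this code with $\Cc_0$ satisfies all checks of $\bH$. Its rate is at least
\[
R(\A)\,\frac{n}{n+1}\Bigl(1-\frac{5m_1}{\Delta}\Bigr)\ge R(\A)-O\Bigl(\frac{\log n}{n}\Bigr).
\]

3) A replacement $\be\to\be'$ affects one block and five groups. By (\ref{eq::s0}) and (\ref{eq::s1}), the quantities $\kappa(|\bH\be|-|\bH\be'|)$ and $\Psi(\be')-\Psi(\be)$ differ by at most $2\delta(1+5\Lambda)\le\sigma/4$.
\end{IEEEproof}

\section{Decoding of the long code}\label{sec::long}

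In this section $\bH$ is the matrix of Lemma~\ref{lem::matrix}. For a replacement $\be\to\be'$ and a group $V$, we write $\alpha,\pi$ for the factors (\ref{eq::psi1}) at $\be_V$, and $\alpha',\pi'$ for those at $\be'_V$.

The first lemma shows that the outer checks do not disturb the decoding of blocks outside an exceptional set.

\begin{lemma}\label{lem::high}
Let $Z$ be a set such that each group either lies in $Z$ or has at most two elements in $Z$. Suppose that all blocks of $\be$ with indices outside $Z$ are good, and let $j\notin Z$.
\begin{enumerate}
\item A replacement that makes block $j$ bad increases the syndrome weight.
\item Setting any non-zero symbol of block $j$ to zero reduces the syndrome weight.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\be\to\be'$ be a replacement of one of these two kinds, made in layer $i$. By Lemma~\ref{lem::block}, in both $\be$ and $\be'$ every non-zero block with index outside $Z$ lies outside $\Cc_0$.

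Let $V$ be a group containing $j$. Since $j\notin Z$, it has at most two elements in $Z$. Let $\bY$ be $\be_V$ or $\be'_V$, and suppose that layer $i$ of $\bY$ is a non-zero word of $\Cc_1$. Then $\bY$ has at least $n^6+2$ non-zero blocks, and at least $n^6$ of them have indices outside $Z$. Therefore $u(\bY)\ge n^6$ and
\begin{equation}\label{eq::damp}
\Psi_1(\bY)\le(1-1/n)^{n^3}\le\exp(-n^2).
\end{equation}
We also have $5\Lambda\exp(-n^2)\le\sigma/2$, since $\sigma=\exp(-O(n))$.

1) By Lemma~\ref{lem::block}, the new symbol is non-zero and $\be'_j\notin\Cc_0$. Hence $\pi'\le\pi$. If $\alpha'\le\alpha$, then $\Psi_1$ does not increase on $V$. If $\alpha'>\alpha$, then layer $i$ of $\be'_V$ is a non-zero word of $\Cc_1$, and (\ref{eq::damp}) applies to $\be'_V$. In both cases $\Psi_1$ increases by at most $\exp(-n^2)$. Summing over the five groups and using Lemma~\ref{lem::block}, we get
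\[
\Psi(\be')-\Psi(\be)\le-\sigma+5\Lambda\exp(-n^2)\le-\sigma/2.
\]

2) Now $\be_j\notin\Cc_0$, so $\pi'\ge\pi$. If $\alpha'\ge\alpha$, then $\Psi_1$ does not decrease on $V$. If $\alpha'<\alpha$, then layer $i$ of $\be_V$ is a non-zero word of $\Cc_1$, and (\ref{eq::damp}) applies to $\be_V$. Thus
\[
\Psi(\be')-\Psi(\be)\ge\sigma-5\Lambda\exp(-n^2)\ge\sigma/2.
\]

Both claims now follow from Lemma~\ref{lem::matrix}.
\end{IEEEproof}

The second lemma shows that the outer checks prevail when few blocks are in error. These blocks may be arbitrary, including non-zero words of $\Cc_0$.

\begin{lemma}\label{lem::low}
If $\be\ne\mathbf 0$ has at most $B/\Delta^8$ non-zero blocks, then some replacement reduces the syndrome weight.
\end{lemma}
\begin{IEEEproof}
Apply the second part of Lemma~\ref{lem::graph} to the set of indices of non-zero blocks. We obtain an index $j$ and three groups in which $\be_j$ is the only non-zero block. Set a non-zero symbol of $\be_j$ to zero, and let $i$ be its layer. In each group containing $j$ the change of $\Psi_1$ is
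\[
(\alpha'-\alpha)\pi'+\alpha(\pi'-\pi)\ge(\alpha'-\alpha)\pi'-n^{-4}.
\]

In each of the three chosen groups, layer $i$ had weight one and becomes zero. So $\alpha'-\alpha=1/\nu$ there. Also $u\le1$ in these groups, so $\pi'\ge1-n^{-4}$. In the other two groups $(\alpha'-\alpha)\pi'\ge-1/\nu$. The total change over the five groups is at least
\[
\frac{3(1-n^{-4})}{\nu}-\frac2\nu-\frac5{n^4}\ge\frac1\nu-\frac8{n^4}\ge\frac1{2\nu}.
\]
The term $\Psi_0(\be_j)$ decreases by at most $2$. Hence $\Psi$ increases by at least $\Lambda/(2\nu)-2=1$, and Lemma~\ref{lem::matrix} applies.
\end{IEEEproof}

\begin{theorem}[From short codes to LDPC codes]\label{th::main}
For every prime power $q$ and every $\omega\in(0,1-1/q)$ there is a constant $K$ with the following property. Let $n\ge K$, let $\A\subseteq\F_q^n$ be a linear code, and let $\Gd$ be an admissible set for $\A$ whose vectors have weight at most $\omega n$. Then for every sufficiently large multiple $N$ of $n^7(n^3+n^2)$ there is a matrix $\bH$ over $\F_q$ with $N$ columns such that:
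\begin{enumerate}
\item no two rows are proportional, the check degrees are at most $2n^7$, and the variable degrees are at most $\exp(Kn)$;
\item the rate is at least $R(\A)-Kn^{-1}\log n$;
\item a vector is majority correctable whenever at most $N/n^{67}$ of its $N/n$ consecutive segments lie outside $\Gd$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first two claims are in Lemma~\ref{lem::matrix}. For the third, let $Z_0$ be the set of indices of bad blocks of the initial vector. Every bad block contains a segment outside $\Gd$. Since $\nu\le n^4$,
\[
|Z_0|\le N/n^{67}\le B/\Delta^9.
\]
Take $Z\supseteq Z_0$ from the third part of Lemma~\ref{lem::graph}.

Consider any sequence of replacements that reduces the syndrome weight at each step and cannot be extended. By the first part of Lemma~\ref{lem::high} and induction, all blocks outside $Z$ stay good throughout. By its second part, they are zero in the final vector. The final vector therefore has at most $|Z|\le B/\Delta^8$ non-zero blocks. By Lemma~\ref{lem::low} it is zero.
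\end{IEEEproof}

\section{Capacity and decoding radius}

We apply Theorem~\ref{th::main} to two choices of $\A$. Both proofs use the following case of Hoeffding's inequality. If each of the $N/n$ segments is marked independently with probability at most $n^{-66}/2$, then the number $X$ of marked segments satisfies
\begin{equation}\label{eq::tail}
\Pr\bigl[X>N/n^{67}\bigr]\le\exp\bigl(-N/(2n^{133})\bigr).
\end{equation}

The $q$-ary symmetric channel adds to each symbol, independently and with probability $p$, a uniform non-zero element of $\F_q$. Its capacity is $C=1-h_q(p)$.

\begin{theorem}[Capacity]\label{th::cap}
Let $q$ be a prime power, $0<p<1-1/q$ and $0<\varepsilon<C$. There exist $\gamma>0$ and an LDPC family over $\F_q$, with lengths $N\to\infty$, rate at least $C-\varepsilon$ and no two proportional checks, such that:
\begin{enumerate}
\item the error vector of the $q$-ary symmetric channel is majority correctable with probability at least $1-\exp(-\gamma N)$;
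\item every vector of weight at most $\gamma N$ is majority correctable.
\end{enumerate}
For fixed $q,p$ and $\varepsilon\to0$, the check degrees and $1/\gamma$ are bounded by a polynomial in $1/\varepsilon$, and the variable degrees by $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$.
\end{theorem}
\begin{IEEEproof}
Fix $\omega\in(p,1-1/q)$ independently of $\varepsilon$. Choose $p_1\in(p,\omega]$ with $h_q(p_1)\le h_q(p)+\varepsilon/4$ and $p_1-p=\Theta(\varepsilon)$. Let $\A$ be the null space of a uniform random matrix with $n$ columns and $k=\lfloor(h_q(p)+\varepsilon/2)n\rfloor$ rows. Then $R(\A)\ge C-\varepsilon/2$. Let $\Gd$ consist of the vectors $\bx$ such that $|\bx|\le p_1n$ and
\[
|\bx+\bc|\ge|\bx|+2\quad\text{for all }\bc\in\A\setminus\{\mathbf 0\}.
\]

A fixed $\bx$ of weight at most $p_1n$ lies outside $\Gd$ only if $\bx'-\bx\in\A$ for some $\bx'\ne\bx$ of weight at most $p_1n+1$. There are at most $qn\,q^{h_q(p_1)n}$ such $\bx'$, and each has probability $q^{-k}$. Averaging over $\A$, we find a code for which the channel error in a segment lies outside $\Gd$ with probability at most
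\[
\exp\bigl(-2(p_1-p)^2n\bigr)+q^2n\,q^{-\varepsilon n/4}.
\]
Choose $n\ge K$ so that this is at most $n^{-66}/2$ and $Kn^{-1}\log n\le\varepsilon/2$. As $\varepsilon\to0$, a value $n=O(\varepsilon^{-2}\log(1/\varepsilon))$ suffices.

Let us check that $\Gd$ is admissible. It is non-empty by the last bound. Setting a non-zero coordinate of $\bx$ to zero reduces $|\bx|$ by one and $|\bx+\bc|$ by at most one, so it preserves $\Gd$. In particular $\mathbf 0\in\Gd$. Multiplication by a non-zero scalar also preserves $\Gd$. If (\ref{eq::sep}) failed, we would have both
\[
|\bx|\ge|\bx'+\bc|-1>|\bx'|\quad\text{and}\quad|\bx'|\ge|\bx-\bc|-1>|\bx|,
\]
which is impossible.

Theorem~\ref{th::main} and (\ref{eq::tail}) now give all the claims, with $\gamma=n^{-133}/2$.
\end{IEEEproof}

We turn to worst-case errors. Suppose the $N$ positions of a code over $\F_q$ are partitioned into sets of size $s$. Reading the digits in each set as one element of $\F_{q^s}$ gives an $\F_q$-linear code of length $N/s$ over $\F_{q^s}$, with the same rate. The decoder is still Algorithm~\ref{alg}, applied to the digits. We choose the partition so that corrupted symbols are spread evenly over the segments. This idea is due to Alon, Edmonds and Luby \cite{AEL} and is also used in \cite{GI}.

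\begin{theorem}[Half the Singleton bound]\label{th::sing}
Let $q$ be a prime power, $0<R<1$ and $0<\rho<(1-R)/2$. There exist an integer $s$ and an LDPC family over $\F_q$, with lengths $N\to\infty$, rate at least $R$ and no two proportional checks, with the following property. The positions can be partitioned into $N'=N/s$ symbols of $s$ digits each, so that every error vector affecting at most $\rho N'$ symbols is majority correctable.
\end{theorem}
\begin{IEEEproof}
Fix $\omega$ with $\rho<\omega<(1-R)/2$. Note that $\omega<1-1/q$. Let $L=q^b$, and take a Reed--Solomon code of length $L$ over $\F_{q^b}$ with distance $2\lfloor\omega L\rfloor+2$. Write each of its symbols in a fixed basis as a \emph{byte} of $b$ digits. This gives an $\F_q$-linear code $\A$ of length $n=bL$ and rate at least $1-2\omega-1/L$.

Let $\Gd$ be the set of vectors with at most $\omega L$ non-zero bytes. Their weight is at most $\omega n$. The set is admissible, since the vector in (\ref{eq::sep}) has at least two non-zero bytes. Choose $b$ so large that Theorem~\ref{th::main} applies and gives rate at least $R$, and that
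\begin{equation}\label{eq::bytes}
\exp\bigl(-2(\omega-\rho)^2L\bigr)\le n^{-66}/2.
\end{equation}

Put $s_0=2n^{133}$ and $s=bs_0$. Take the code of Theorem~\ref{th::main} with $N$ divisible by $s$. Partition its $N/b$ bytes uniformly at random into $N'$ labelled symbols of $s_0$ bytes each. Fix a set $J$ of $\lfloor\rho N'\rfloor$ labels, and mark a segment if more than $\omega L$ of its bytes belong to the symbols in $J$.

The bytes of these symbols form a uniform set of size $k=s_0|J|$. Such a set can be generated by choosing each byte independently with probability $kb/N\le\rho$ and conditioning on the size being $k$. The condition has probability at least $1/(N+1)$, because $k$ is a most likely size. Before conditioning, the segments are marked independently, each with probability at most $n^{-66}/2$, by Hoeffding's inequality and (\ref{eq::bytes}). So by (\ref{eq::tail}), more than $N/n^{67}$ segments are marked with probability at most
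\[
(N+1)\exp(-N/s_0)\le(N+1)\exp(-N').
\]

There are at most $2^{N'}$ sets $J$. Hence, for large $N$, some partition has at most $N/n^{67}$ marked segments for every $J$. If an error vector is supported on the symbols in $J$, all its unmarked segments lie in $\Gd$. By Theorem~\ref{th::main} it is majority correctable.
\end{IEEEproof}

\begin{remark}
Both limits are the best possible for any decoder. For Theorem~\ref{th::cap} this is the converse to the coding theorem. For Theorem~\ref{th::sing}, a code of length $N'$ and rate at least $R$ has distance at most $(1-R)N'+1$, so its decoding radius is at most $(1-R)N'/2$.
\end{remark}

\section{Numerical results}

Table~\ref{tab} shows the error fractions that the majority algorithm can correct in three settings. The value $\rho^{(M)}$ is the multiple threshold estimate of \cite{FZ2} for regular codes over $\F_{64}$ and arbitrary errors. The value $p^*$ solves $1-h_{64}(p^*)=R$, and Theorem~\ref{th::cap} approaches it for random errors over $\F_{64}$. Theorem~\ref{th::sing} approaches $(1-R)/2$ for arbitrary errors over a large extension alphabet.

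\begin{table}[htbp]
\caption{Error fractions for majority decoding in three settings}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
$R$ & $\rho^{(M)}$, \cite{FZ2} & $p^*$, Theorem~\ref{th::cap} & $(1-R)/2$, Theorem~\ref{th::sing}\\
\hline
0.25 & 0.0083 & 0.589 & 0.375\\
0.5 & 0.0052 & 0.346 & 0.250\\
0.75 & 0.0024 & 0.149 & 0.125\\
\hline
\end{tabular}
\end{table}

The error models differ, so the last two columns do not replace the estimate of \cite{FZ2}. In its model the radius $\gamma$ given by our proof is positive but much smaller. Moreover, the listed codes of \cite{FZ2} have variable degree at most $24$, while our degrees are far too large for practical use.

\section{Conclusion}

With suitable redundant checks, the majority algorithm achieves the capacity of the $q$-ary symmetric channel on LDPC codes. For subfield-linear codes over large alphabets it also approaches half the Singleton bound. Any thresholds and any order of the symbols may be used, and decoding can be done with $O(N)$ operations. In these two settings the greedy single-symbol rule therefore costs nothing in rate.

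Three questions remain open. The first is whether capacity can be achieved with a parity-check matrix of full row rank. The second is whether the variable degrees can be made polynomial in the inverse gap to capacity. The third is to find the largest worst-case radius of majority decoding for LDPC codes that are linear over the channel alphabet.

\end{document}
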